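# Regenerative Simulation at Every Level of the Slice Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every level of the auxiliary variable of the simple slice sampler defines a regeneration scheme, but the regenerative variance estimator uses only one. Assuming that the sliced factor of the target has a continuous distribution, we compute the average of this estimator over all admissible reorderings of the output. The average costs one sort and never has larger risk under convex loss. When centered tour sums have four moments and tour lengths have two, it is asymptotically normal at rate $\sqrt n$, and its limiting variance does not depend on the level. When these moments are finite at every level, no one-step minorization of the two-component chain gives a regenerative estimator with smaller limiting variance. For a coordinate of the standard normal distribution in $d\ge2$ dimensions, the limiting variance is $4$, against at least $4+3d/8$ for every such minorization.

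## 1 Introduction

Let $\pi(x)=q(x)\,l(x)$ be a probability density on $\mathbb R^d$, with $q\ge0$ and $l>0$, and suppose that the quantity of interest is $E_\pi g$ for a $\pi$-integrable function $g$. The *simple slice sampler* draws $\omega_i$ uniformly from $(0,l(X_{i-1}))$ and then draws $X_i$ from the density proportional to $q(x)I[l(x)>\omega_i]$. The chain $\Phi=\{(\omega_i,X_i)\}$ is positive Harris recurrent [Roberts and Rosenthal, 1999], and $E_\pi g$ is estimated by $\bar g=n^{-1}\sum_{i=0}^{n-1}g(X_i)$. A standard error for $\bar g$ requires an estimate of the variance in the central limit theorem (CLT)

$$\sqrt n\,(\bar g-E_\pi g)\xrightarrow{d}\mathrm N(0,\gamma_g^2).$$

Hobert, Jones, Presnell, and Rosenthal [2001], henceforth HJPR, obtain one by *regenerative simulation* (RS). They fix a distinguished point $\tilde x$ and show that $\Phi$ regenerates whenever

$$\omega_{i+1}<l(\tilde x)\le l(X_i).\tag{1}$$

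The run then splits into independent and identically distributed (iid) tours, from which $\gamma_g^2$ is estimated. They prove that geometric ergodicity and a moment of $g$ of order greater than two justify the procedure.

Unlike most regeneration rules, (1) involves no extra randomization, and $\tilde x$ plays no part in the dynamics. A single run therefore carries a continuum of regeneration schemes, each giving its own standard error. This raises the question "Can all of the distinguished points be used at once, and what is lost by using only one?"

The closest earlier work is in the Operations Research literature. Glynn and Iglehart [1987] give a CLT for the regenerative variance estimator. Its precision depends on the return state [Calvin, 1994] and can be improved by accelerating regeneration [Andradóttir, Calvin, and Glynn, 1995]. Henderson and Glynn [1999] average over the coin flips of the split chain, which changes nothing under (1). Calvin and Nakayama [1998, 2000] exploit finitely many regeneration sequences by permuting cycles. Calvin, Glynn, and Nakayama [1999] treat countable chains, and obtain minimum variance unbiased estimators for finite ones. The idea of averaging over reorderings is due to these authors. Here, however, no state is visited twice and there are uncountably many regeneration sequences.

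We show that for the slice sampler the full average can nevertheless be computed. Throughout, we assume that

**(A)** $l(X)$ has a continuous distribution when $X\sim\pi$.

Theorem 1 gives the average in closed form. Theorem 2 shows that, under the moment conditions stated in the abstract, the limit law of the average is free of $\tilde x$. The RS estimator equals the average plus asymptotically independent noise. Both converge at rate $n^{-1/2}$, whereas optimally tuned batch means converges at rate $n^{-1/3}$ [Flegal and Jones, 2010].

Two remarks place the tools.

*Remark 1.* It is known that the convergence of the slice sampler is governed by its one-dimensional level process [Roberts and Rosenthal, 1999, Natarovskii, Rudolf, and Sprungk, 2021]. Interpolated linearly, that process is a zig-zag path. The variance formula in Proposition 1 is an analogue of the formulas of Bierkens and Duncan [2017] for Zig-Zag processes and diffusions.

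*Remark 2.* Our proofs read each tour as the contour of two branching processes. Such correspondences go back to Harris [1952]; see Lambert [2010] for continuous time.

Section 2 defines the estimator and states the main results, which are proved in Section 3. Section 4 extends the comparison to all one-step minorizations of $\Phi$ and gives an example in which the gain grows linearly with the dimension.

## 2 Levels, Tours, and the Variance Estimator

Put $v=\log l$, $U_i=\log\omega_i$ and $V_i=v(X_i)$. Let $u^*$ be the essential supremum of $v$ under $\pi$, and let $\mathcal U=(-\infty,u^*)$. Under stationarity $V_i-U_i$ is a standard exponential variable independent of $X_i$. Hence $U_i$ has density

$$p(u)=e^u\int q(x)I[v(x)>u]\,dx=\Pr(U_i<u)-\Pr(V_i<u),\tag{2}$$

which is positive and continuous on $\mathcal U$. Let $F$ be the stationary distribution function of $V_i$, and write $g_0=g-E_\pi g$.

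Fix a level $a=v(\tilde x)\in\mathcal U$. Let $Q_a$ be the law of $(\omega,X)$ after one step from $\tilde x$, and let $s_a(x)=e^{a-v(x)}I[v(x)\ge a]$. The minorization of HJPR is $P\ge s_aQ_a$, and $E_\pi s_a=p(a)$.

Start $\Phi$ from $Q_a$ and run it for $R$ tours. Let $N_t$ be the length of tour $t$, let $S_t$ be the sum of $g$ over that tour, and put $Z_t=S_t-N_tE_\pi g$ and $n=\sum_tN_t$. Then $EN_1=1/p(a)$, $EZ_1=0$ and $\gamma_g^2=EZ_1^2/EN_1$. The RS estimator is

$$\hat\gamma_g^2=\frac1n\sum_{t=1}^R(S_t-\bar gN_t)^2.\tag{3}$$

This is $n/R$ times the estimator $\hat\sigma_g^2$ of HJPR. Normalizing per iteration makes different levels comparable.

Let $\mathcal G_R$ be the $\sigma$-field generated by the two *unordered* sets $\{U_0,\dots,U_{n-1}\}$ and $\{X_0,\dots,X_{n-1}\}$. It forgets both the order of the draws and the pairing of $U_i$ with $X_i$. In particular, it is unchanged when we permute the excursions above any level $u\ge a$, or below any level $u\le a$. Define the $\mathcal G_R$-measurable step functions

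$$k(u)=\#\{i:U_i<u\}-\#\{i:V_i<u\},\qquad \hat m(u)=\frac1{k(u)}\sum_{i:V_i>u}\{g(X_i)-\bar g\},$$

with $0/0=0$. Thus $k(u)$ counts the upcrossings of $u$, and $k(a)=R$.

The new estimator is computed as follows. Sort the $2n$ numbers $U_i,V_i$. Starting at $a$, move upward through them. Let $k_j$ and $\mu_j$ be the values of $k$ and $\hat m$ after $j$ of them have been passed, and set

$$c_0=R(R-1),\qquad c_j=c_{j-1}\Big(\frac{2k_j}{k_{j-1}}-1\Big),\qquad D^+=\sum_{j\ge1}c_{j-1}(\mu_j-\mu_{j-1})^2.\tag{4}$$

Define $D^-$ in the same way, moving downward from $a$, and put

$$\tilde\gamma_g^2=(D^++D^-)/n.\tag{5}$$

This takes $O(n\log n)$ operations and needs no normalizing constants.

**Theorem 1.** *Assume (A). For every $a\in\mathcal U$ and $R\ge1$,*

$$\tilde\gamma_g^2=E(\hat\gamma_g^2\mid\mathcal G_R).$$

*Hence $\tilde\gamma_g^2$ has the same mean as $\hat\gamma_g^2$, and no larger risk under any nonnegative convex loss. If $EZ_1^2<\infty$, then $\tilde\gamma_g^2\to\gamma_g^2$ in probability as $R\to\infty$. If also $EN_1^2<\infty$, the convergence holds with probability 1.*

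For $\hat\gamma_g^2$, weak consistency under $EZ_1^2<\infty$ alone is due to Glynn and Iglehart [1993]. For the slice sampler, both moment conditions reduce to integrals. Define

$$m(u)=\frac{E_\pi\{g_0\,I[v>u]\}}{p(u)}.$$

**Proposition 1.** *Assume (A). For every $a\in\mathcal U$,*

$$\frac{EZ_1^2}{EN_1}=\mathrm{Var}_\pi g+2\int_{\mathcal U}m(u)^2p(u)\,du,\tag{6}$$

*where both sides may be infinite. Moreover, $EN_1^2<\infty$ if and only if $\int_{\mathcal U}\min(F,1-F)^2/p\;du<\infty$.*

To compare the estimators at rate $\sqrt n$, we use the condition

**(M$_a$)** $EZ_1^4<\infty$ and $EN_1^2<\infty$ for the tours at level $a$.

Let $f$ and $K$ be antiderivatives of $m$ and $m^2$, with $f$ normalized by $E_\pi f(v)=0$. The proof shows that this expectation exists under (M$_a$). Define

$$\psi(u,x)=g_0(x)^2+4g_0(x)f(v(x))-4\{K(v(x))-K(u)\}+2m(u)^2-\gamma_g^2.\tag{7}$$

The level $a$ does not appear in $\psi$. Our main result is the following.

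**Theorem 2.** *Assume (A) and (M$_a$). There is a constant $\eta^2<\infty$ such that, from any start, $n^{-1/2}\sum_{i<n}\psi(U_i,X_i)\xrightarrow{d}\mathrm N(0,\eta^2)$. In particular, $\eta^2$ does not depend on $a$. As $R\to\infty$,*

$$\sqrt n\,\big(\tilde\gamma_g^2-\gamma_g^2,\ \hat\gamma_g^2-\tilde\gamma_g^2\big)\xrightarrow{d}\mathrm N\big(0,\mathrm{diag}(\eta^2,\xi_a^2)\big)$$

*for some $\xi_a^2<\infty$. We have $\xi_a^2>0$ unless $g_0=0$ almost surely on one of the sets $\{v>a\}$ and $\{v<a\}$.*

So the RS estimator has limiting variance $\eta^2+\xi_a^2$. Whichever admissible level is used in (5), the result is asymptotically at least as precise as RS at the best admissible level.

*Remark 3.* If $\Phi$ is geometrically ergodic and $E_\pi|g|^r<\infty$ for some $r>4$, then (M$_a$) holds for every $a$. Indeed, Lemmas 1 and 2 of HJPR show that $N_1$ has a geometric tail and that $Q_a$ is at most $1/p(a)$ times the stationary law. The inequalities of Minkowski and Hölder then give

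$$\|S_1\|_4\le p(a)^{-1/r}(E_\pi|g|^r)^{1/r}\sum_{i\ge0}\Pr(N_1>i)^{1/4-1/r}<\infty.$$

See also Bednorz and Łatuszyński [2007]. In particular, Theorems 1 and 2 apply at every level in the example of Section 4.2 of HJPR.

## 3 Proof of the Main Results

It helps to treat the two kinds of draw symmetrically. An *event* is a point $e$ of the disjoint union $\mathcal E=\mathcal U\sqcup\mathbb R^d$. Its level is $v(e)$, where $v(u)=u$ on $\mathcal U$. Its sign is $\varepsilon(e)=1$ on $\mathcal U$ and $\varepsilon(e)=-1$ on $\mathbb R^d$. Let $\lambda$ be the measure equal to $p(u)\,du$ on $\mathcal U$ and to $\pi$ on $\mathbb R^d$, and put

$$\kappa(de)=\lambda(de)/p(v(e)).$$

Functions on $\mathbb R^d$ are extended by zero to $\mathcal U$, and functions of the level are evaluated at $v(e)$. In identities between differentials, measures on $\mathcal E$ are mapped to $\mathcal U$ by $v$. By (A), these measures have no atoms. For example, (2) says that $dp=\varepsilon\,d\lambda=p\,\varepsilon\,d\kappa$.

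View a tour of length $N$ as the closed path

$$a\to U_0\to V_0\to U_1\to\cdots\to V_{N-1}\to a.$$

It has a *lower part*, below $a$, followed by an *upper part*, above $a$. The *arcs* at a level $u>a$ are the maximal pieces of the path above $u$. The arcs at $u<a$ are the maximal pieces below $u$. In both cases their number is

$$C(u)=\sum_{e\in\text{tour}}\varepsilon(e)I[v(e)<u].\tag{8}$$

As $u$ moves away from $a$, each event hits one arc. In the upper part, a $U_i$ splits its arc in two and an $X_i$ ends its arc. In the lower part these roles are exchanged.

**Lemma 1.** *(i) The two parts of a tour are independent branching processes, indexed by level and run away from $a$. Each starts from one arc, and each arc is hit by events at rate $\kappa$.*

*(ii) Given $\mathcal G_R$, each event hits an arc chosen uniformly from all the arcs of the $R$ tours that reach its level. These choices are independent.*

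*Proof.* On $\mathcal U$, $\kappa$ is Lebesgue measure. So a downward move from level $w$ has law

$$\kappa(du)\exp\{-\kappa(u'\in\mathcal U:u<u'<w)\},\qquad u<w.$$

Put $\bar q(u)=\int qI[v>u]\,dx$. On $\mathbb R^d$ we have $\kappa(dx)=q(x)\,dx/\bar q(v(x))$. Since $\bar q$ is continuous, an upward move from $u$ has law

$$\kappa(dx)\,\frac{\bar q(v(x))}{\bar q(u)}=\kappa(dx)\exp\{-\kappa(x'\in\mathbb R^d:u<v(x')<v(x))\},\qquad v(x)>u.$$

The last move of the tour passes $a$ with probability $e^{-(V_{N-1}-a)}$. The closed path crosses each level $u$ exactly $C(u)$ times in each direction. Therefore, on the set of possible tours, the law of the tour is

$$\exp\Big\{-\int C\,d\kappa\Big\}\prod_{e\in\text{tour}}\kappa(de).\tag{9}$$

Encode each part by listing its events in order of distance from $a$, together with the rank, in time order, of the arc hit by each event. This is a bijection onto the lists in which the number of arcs first reaches zero at the last event. Under this encoding, (9) factors into two terms. Each is the likelihood of the marked point process described in (i) [Andersen et al., 1993, Section II.7]. Tours are almost surely finite, so (9) has total mass one, and (i) follows.

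For $R$ tours, the exponent in (9) becomes $-\int k\,d\kappa$, which depends only on the unordered events. So all arrangements of these events into $R$ tours are conditionally equally likely. Rank the arcs of all the tours together in time order. The arrangements then correspond bijectively to the unrestricted choices of one rank for each event. This proves (ii). □

*Proof of Theorem 1.* Work conditionally on $\mathcal G_R$, and consider one side of $a$, with events $e_1,\dots,e_J$ in outward order. Let $y_j=g(e_j)-\bar g$ if $e_j\in\mathbb R^d$, and $y_j=0$ otherwise. Put $\nu_j=k_j^{-1}\sum_{i>j}y_i$. The $y$'s on the two sides sum to zero, so $\nu_j=\mu_j$ on the upper side and $\nu_j=-\mu_j$ on the lower side.

Let $\chi_{tj}$ indicate that $e_j$ belongs to tour $t$, and let $C_{tj}$ be the number of arcs of tour $t$ after $j$ events. Define

$$T_t(j)=\sum_{i\le j}\chi_{ti}y_i+C_{tj}\nu_j.$$

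We have $C_{tj}=C_{t,j-1}+\chi_{tj}(k_j-k_{j-1})$ and $y_j+k_j\nu_j=k_{j-1}\nu_{j-1}$. Hence

$$T_t(j)-T_t(j-1)=(k_{j-1}\chi_{tj}-C_{t,j-1})(\nu_{j-1}-\nu_j).$$

By Lemma 1(ii), given the earlier choices, $\chi_{tj}$ is Bernoulli with mean $C_{t,j-1}/k_{j-1}$. So $T_t$ is a martingale, and

$$\sum_tE\big[\{T_t(J)-T_t(0)\}^2\mid\mathcal G_R\big]=\sum_jE(P_{j-1}\mid\mathcal G_R)\,(\mu_j-\mu_{j-1})^2,$$

where $P_j=\sum_tC_{tj}(k_j-C_{tj})$ is the number of ordered pairs of arcs in different tours.

Now $P_0=R(R-1)$. If $e_j$ hits tour $t$, then $P_j-P_{j-1}=2(k_j-k_{j-1})(k_{j-1}-C_{t,j-1})$. Averaging over $t$ gives the expected increment $2(k_j-k_{j-1})P_{j-1}/k_{j-1}$. Thus $E(P_j\mid\mathcal G_R)=c_j$, and the last display equals $D^+$ or $D^-$.

The initial values $T_t(0)=\pm\mu_0$ on the two sides cancel. So $S_t-\bar gN_t$ is the sum of the two increments $T_t(J)-T_t(0)$, which are conditionally independent and centered. This proves the identity, and Jensen's inequality gives the risk comparison.

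For consistency, put $\bar z=\bar g-E_\pi g$, which is $\mathcal G_R$-measurable. Then

$$n\hat\gamma_g^2=\sum_tZ_t^2-2\bar z\sum_tZ_tN_t+\bar z^2\sum_tN_t^2.\tag{10}$$

For an integrable function $\varphi_t$ of tour $t$, the sequence $E(R^{-1}\sum_t\varphi_t\mid\mathcal G_R)$ converges to $E\varphi_1$ in $L^1$. It also converges with probability 1. Indeed, it equals the conditional expectation of $\varphi_1$ given $\mathcal G_R$ and the tours after the $R$th, and these $\sigma$-fields decrease in $R$. This gives strong consistency when $EZ_1^2$ and $EN_1^2$ are finite.

If only $EZ_1^2<\infty$, then $\bar z^2=O_P(R^{-1})$. Also $\sum_tN_t^2\le n\max_tN_t$, and $E\max_{t\le R}N_t=o(R)$. So the conditional expectation of the last term in (10) is $o_P(R)$. By the Cauchy–Schwarz inequality, so is that of the middle term. □

We next represent tour sums by martingales indexed by level. For a $\pi$-integrable $h$, define

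$$m_h(u)=\begin{cases}E_\pi\{hI[v>u]\}/p(u),&u>a,\\-E_\pi\{hI[v<u]\}/p(u),&u<a,\end{cases}\qquad\Delta_h=h+\varepsilon m_h.$$

On either side of $a$ we have $d(pm_h)=-h\,d\lambda$, and therefore

$$dm_h=-\Delta_h\,d\kappa.\tag{11}$$

When $h=g_0$ we have $m_h=m$ on both sides, and we write $\Delta$ for $\Delta_h$.

**Lemma 2.** *We have $EC(u)=p(u)/p(a)$. The sum of $h$ over a tour equals $E_\pi h/p(a)+M_h^++M_h^-$. Here $M_h^+$ and $M_h^-$ are the terminal values of independent, uniformly integrable martingales $M_h^\pm(u)$, which start from zero at $a$ and run away from it. Each is the sum of $\Delta_h(e)$ over the events passed, minus the integral of $C\Delta_h\,d\kappa$ over the levels passed. Moreover,*

$$E(M_h^\pm)^2=\frac1{p(a)}\int_{\pm(v-a)>0}\Delta_h^2\,d\lambda.\tag{12}$$

*Proof.* On compact ranges of levels, $C$ has moments of all orders. By Lemma 1(i), its mean solves $d(EC)=(EC)\,\varepsilon\,d\kappa$. So does $p$, which gives the first claim.

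In the same way, one arc at $u$ has on average $p(u')/p(u)$ descendants at a more distant level $u'$. The expected sum of $h$ over its future events is therefore $m_h(u)$ on the upper side and $-m_h(u)$ on the lower side. Consequently

$$M_h^\pm(u)=\sum_{e\text{ between }a\text{ and }u}h(e)\ \pm\ \{C(u)m_h(u)-m_h(a\pm)\}$$

is the conditional expectation of its terminal value, given the branching process up to $u$. The two terminal values add up to the tour sum minus $m_h(a+)-m_h(a-)=E_\pi h/p(a)$.

On both sides the jump at $e$ is $\Delta_h(e)$, and (11) identifies the continuous part. Finally, $E(M_h^\pm)^2$ is the expected quadratic variation, which is $\int\Delta_h^2\,(EC)\,d\kappa$ over that side. □

*Proof of Proposition 1.* By (11) and $dp=\varepsilon\,d\lambda$, on either side of $a$,

$$\Delta_h^2\,d\lambda=h^2\,d\lambda+2pm_h^2\,du+d(pm_h^2).$$

We claim that integration gives

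$$\int\Delta_h^2\,d\lambda=E_\pi h^2+2\int pm_h^2\,du+p(a)\{m_h(a-)^2-m_h(a+)^2\}.\tag{13}$$

If $\int pm_h^2\,du=\infty$, both sides are infinite, since $\Delta_h=m_h$ on $\mathcal U$. Otherwise $pm_h^2\to0$ along a sequence tending to $-\infty$. If $E_\pi h^2=\infty$, both sides are again infinite, because the upper boundary term is nonnegative.

In the remaining case, $pm_h^2\to0$ along a sequence tending to $u^*$. This follows from integrability when $u^*=\infty$. When $u^*<\infty$, it follows from

$$pm_h^2\le E_\pi\{h^2I[v>u]\}\,\frac{1-F(u)}{p(u)}\le e^{u^*-u}E_\pi\{h^2I[v>u]\}.$$

This proves (13). Now combine (12) and (13), first with $h=g_0$ and then with $h=1$. In the second case $p|m_1|=\min(F,1-F)$ outside a compact subinterval of $\mathcal U$. □

For the rest of this section assume (M$_a$), and write $M^\pm$ for $M^\pm_{g_0}$. Then $Z=M^++M^-$, and by independence both terms are in $L^4$. Let $u'$ denote the limit at $u$ from the side of $a$. Define

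$$\beta(u)=\frac{E\{C(u)M^\pm(u)\}}{EC(u)},\qquad W^\pm=\int\{M^\pm(u')-\beta(u)\}\,dM^\pm(u),$$

$$\rho=2W^++2W^-+2M^+M^-.$$

The next lemma shows that conditioning on $\mathcal G_R$ removes $\rho$. The one after it shows that what remains is an ordinary tour sum.

**Lemma 3.** *We have $E\rho=0$, $E\rho^2<\infty$ and $E\big[\{E(\sum_{t\le R}\rho_t\mid\mathcal G_R)\}^2\big]=o(R)$.*

*Proof.* Fix a side and drop the superscript. Put $w(u)=E[C(u)\{M(u)-\beta(u)\}^2]$. Since $\beta(u)$ is a weighted mean, $w\le E(CM^2)$. Hence, with $[M]$ the quadratic variation,

$$\int w\Delta^2\,d\kappa\le E\int M(u')^2\,d[M]\le E\big\{[M]_\infty\sup_uM(u)^2\big\}<\infty,$$

by the Cauchy–Schwarz, Doob and Burkholder inequalities. So $W$ is centered and square integrable, and therefore so is $\rho$.

Let

$$\Gamma(u)=\sum_tC_t(u')\{M_t(u')-\beta(u)\},\qquad\hat\Gamma(u)=E\{\Gamma(u)\mid\mathcal G_R\}.$$

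By Lemma 1(ii), $\hat\Gamma(u)$ is an average over the choices of arcs strictly between $a$ and $u$. It is a function of the events in that range alone, and so it is predictable.

An event at level $u$ hits tour $t$ with probability $C_t(u')/k(u')$, given $\mathcal G_R$ and the earlier choices. Averaging the jump part and the continuous part of $\sum_tW_t$ therefore gives

$$E\Big(\sum_tW_t\,\Big|\,\mathcal G_R\Big)=\sum_e\frac{\hat\Gamma}{k}\,\Delta(e)-\int\hat\Gamma\Delta\,d\kappa=\int\frac{\hat\Gamma}{k}\,d\Big(\sum_tM_t\Big),$$

where $k$ is evaluated at $u'$. By the Itô isometry and Jensen's inequality, the second moment of this variable, divided by $R$, is at most

$$\int E\Big(\frac{\Gamma^2}{kR}\Big)\Delta^2\,d\kappa.\tag{14}$$

Fix $u$ with $w(u)<\infty$. The strong law gives $\Gamma/R\to0$ and $k/R\to p(u)/p(a)>0$, so $\Gamma^2/(kR)\to0$ with probability 1. Also,

$$\frac{\Gamma^2}{kR}\le\frac1R\sum_tC_t(M_t-\beta)^2.$$

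The right side is an average of iid variables with mean $w(u)$, so it is uniformly integrable. Thus $E\{\Gamma^2/(kR)\}$ tends to zero and is bounded by $w(u)$. By dominated convergence, (14) tends to zero.

Finally, given $\mathcal G_R$, the two sides are independent and each is exchangeable in $t$. The totals $\sum_tM_t^\pm$ are $\mathcal G_R$-measurable. So

$$E\Big(\sum_tM_t^+M_t^-\,\Big|\,\mathcal G_R\Big)=\frac1R\Big(\sum_tM_t^+\Big)\Big(\sum_tM_t^-\Big).$$

This has second moment $E(M^+)^2E(M^-)^2$, which does not depend on $R$. □

**Lemma 4.** *Let $\theta=E(ZN)/EN$ and $Y=Z^2-\gamma_g^2N-2\theta Z$. Then $f(v)$ is $\pi$-integrable, and $Y=\Psi+\rho$, where $\Psi$ is the sum of $\psi(U_i,X_i)$ over the tour.*

*Proof.* For now let $f$ be any antiderivative of $m$, and put $b=m+2f$. Since $\Delta=m$ on $\mathcal U$, (11) gives

$$\varepsilon\Delta\,d\kappa=2m\,du+dm=db.\tag{15}$$

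The process $C/EC$ is a martingale. Its jump at $e$ is $\varepsilon(e)/EC$ on the upper side and $-\varepsilon(e)/EC$ on the lower side. Now $\beta(u)$ is its expected covariation with $M^\pm$ up to $u$. So (15) gives $\beta(u)=b(u)-b(a)$ on both sides.

We next compute $\theta$. By Lemma 2 and polarization,

$$\theta=\int\Delta\Delta_1\,d\lambda=-E_\pi m(v)+\int\{I[u>a]-F(u)\}\,db(u),$$

where we used (15) and $pm_1=I[u>a]-F$. The last integral converges absolutely, because $\Delta$ and $m_1$ lie in $L^2(\lambda)$. By Fubini's theorem, $b(v)$ is $\pi$-integrable and the integral equals $E_\pi b(v)-b(a)$. The function $m(v)=g_0-\Delta$ is $\pi$-integrable too, and hence so is $f(v)$. Normalizing $E_\pi f(v)=0$, we obtain $\theta=-b(a)$.

Write $dM$ for $dM^+$ and $dM^-$ on their respective sides, so that $\int dM=Z$. Integration by parts on each side gives

$$Z^2=\sum_e\Delta(e)^2+2\int b\,dM-2b(a)Z+\rho.\tag{16}$$

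By (11), $\int b\,dM=\sum_eb\Delta+\int Cb\,dm$. The function $\Theta=m^2/2+2fm-2K$ satisfies $d\Theta=b\,dm$. Since the signs of the events in a tour sum to zero, (8) gives $\int Cb\,dm=-\sum_e\varepsilon\Theta$. Thus (16) becomes

$$Z^2-2\theta Z-\rho=\sum_e(\Delta^2+2b\Delta-2\varepsilon\Theta).$$

For $e\in\mathcal U$ we have $\Delta=m$, and the summand is $2m^2+4K$. For $e\in\mathbb R^d$ we have $\Delta=g_0-m$, and the summand is $g_0^2+4g_0f-4K$. Subtracting $\gamma_g^2N$ gives (7). □

*Proof of Theorem 2.* Since $\sum_tZ_t=n\bar z$, (10) can be written as

$$n(\hat\gamma_g^2-\gamma_g^2)=\sum_tY_t-2\bar z\sum_t(Z_tN_t-\theta N_t)+\bar z^2\sum_tN_t^2.\tag{17}$$

Here $\bar z=O_P(R^{-1/2})$, $E|\sum_t(Z_tN_t-\theta N_t)|=o(R)$ and $E\sum_tN_t^2=O(R)$. So the last two terms are $o_P(R^{1/2})$, both before and after conditioning on $\mathcal G_R$.

By (7), $\psi$ is a function of $u$ plus a function of $x$. Hence $\sum_t\Psi_t$ is $\mathcal G_R$-measurable. Theorem 1 and Lemmas 3 and 4 now give

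$$n(\tilde\gamma_g^2-\gamma_g^2)=\sum_t\Psi_t+o_P(R^{1/2}),\qquad n(\hat\gamma_g^2-\tilde\gamma_g^2)=\sum_t\rho_t+o_P(R^{1/2}).$$

Both $Y$ and $\rho$ are centered and square integrable, so $\Psi$ is as well. Moreover, for every $R$,

$$E(\Psi\rho)=\frac1R\,E\Big\{\Big(\sum_t\Psi_t\Big)E\Big(\sum_t\rho_t\,\Big|\,\mathcal G_R\Big)\Big\}.$$

The right side tends to zero by Lemma 3, so $E(\Psi\rho)=0$. The bivariate CLT and $n/R\to1/p(a)$ give the stated limit, with

$$\eta^2=p(a)E\Psi^2,\qquad\xi_a^2=p(a)E\rho^2.\tag{18}$$

For iid tours of finite mean length, centered and square integrable tour sums imply the CLT for partial sums, with variance $E\Psi^2/EN$ [Glynn and Whitt, 1993]. By Harris recurrence this holds from any start. Thus $\eta^2$ is the variance in the CLT for $\psi$, and cannot depend on $a$.

By independence of the two sides, $M^+M^-$ is orthogonal to $W^+$ and $W^-$. Therefore

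$$\xi_a^2\ge4p(a)\,E(M^+)^2E(M^-)^2.$$

By (12), a factor on the right vanishes only if $\Delta=0$ almost everywhere on the corresponding side. That forces first $m=0$ and then $g_0=0$ on that side. □

## 4 Other Minorizations and the Size of the Gain

### 4.1 General Minorization Conditions

One might hope to beat (5) by finding a better minorization condition for $\Phi$. The next result rules this out for one-step conditions. It is related to the comparison of Andradóttir et al. [1995] for finite chains.

**Theorem 3.** *Assume (A), and assume (M$_a$) for every $a\in\mathcal U$. Let $P(z,\cdot)\ge s(z)Q(\cdot)$ be any one-step minorization of $\Phi$, where $s$ has positive stationary mean. Let $\check\gamma_g^2$ be the estimator (3) computed from its tours. Then $\sqrt n(\check\gamma_g^2-\gamma_g^2)$ is asymptotically normal with mean zero and variance at least $\eta^2+\xi_a^2$, where $a\in\mathcal U$ is the essential supremum of $\log\omega$ under $Q$.*

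*Proof.* We first show that the new regenerations are a thinning of those at level $a$. Write $z=(\omega,x)$. If $s(z)>0$, then $v(x)\ge a$. So $\pi(v\ge a)>0$, and $a\in\mathcal U$ by (A).

For such $z$, the restriction of $P(z,\cdot)$ to $\{\log\omega\le a\}$ is $s_a(x)Q_a$. Hence $Q$ has a bounded density with respect to $Q_a$, and

$$s(z)Q(d\tilde z)=\alpha(z)\alpha^*(\tilde z)\,s_a(x)Q_a(d\tilde z)$$

for functions $\alpha,\alpha^*$ with values in $[0,1]$.

Attach to the $j$th level-$a$ tour two conditionally independent Bernoulli marks $A_j$ and $B_j$. Their means are $\alpha$ at the last state of the tour and $\alpha^*$ at its first state, respectively. The split chain for $(s,Q)$ is obtained by retaining the boundary between tours $j$ and $j+1$ exactly when $A_jB_{j+1}=1$. The marked tours are iid, and $EA_j$ and $EB_j$ are positive. Call the strings of tours between retained boundaries *blocks*. For a string $\mathcal S$, write $Z(\mathcal S)$, $N(\mathcal S)$ and $Y(\mathcal S)$ for the sums over its tours.

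Extend the marked tours to a two-sided iid sequence. Let $\mathcal S_+$ run from tour $1$ forward to the next retained boundary, and let $\mathcal S_-$ run from tour $-1$ backward to the previous one. Then $\mathcal S_-$, tour $0$ and $\mathcal S_+$ are independent. Given $B_1=1$, the string $\mathcal S_+$ has the law of a block. So does $\mathcal S_-$ given $A_{-1}=1$.

The lengths of these strings have geometric tails, and the event that a string contains at least $j-1$ tours is independent of its $j$th potential tour. By Minkowski's inequality, sums of $|Z_j|$ over these strings, or over a block, are in $L^4$. Sums of $N_j$ and $|Y_j|$ are in $L^2$. This justifies the expectations below.

Let $\mathcal S$ be a generic block, containing $L$ tours, and let $\mathcal S_0$ be the block containing tour $0$. Computing long-run averages per tour in two ways gives

$$E\sum_{j\in\mathcal S}\varphi(\mathcal S,j)=E(L)\,E\varphi(\mathcal S_0,0).\tag{19}$$

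In particular, $Z(\mathcal S)$ and $Y(\mathcal S)$ are centered, and $EN(\mathcal S)=E(L)EN_0$.

The block $\mathcal S_0$ consists of $\mathcal S_-'$, tour $0$ and $\mathcal S_+'$. Here $\mathcal S_-'$ is empty if $A_{-1}B_0=1$ and equals $\mathcal S_-$ otherwise, and $\mathcal S_+'$ is defined similarly. Suppose that a function $\varphi$ of strings vanishes on the empty string and has mean zero over a block. Then

$$E\{\varphi(\mathcal S_-')\mid\text{marked tour }0\}=E\varphi(\mathcal S_-)-B_0E\{A_{-1}\varphi(\mathcal S_-)\}=E\varphi(\mathcal S_-),\tag{20}$$

which is a constant. The same holds for $\mathcal S_+'$.

Put $\zeta=EZ(\mathcal S_-)+EZ(\mathcal S_+)$. From (19) and (20),

$$\frac{EZ(\mathcal S)^2}{EN(\mathcal S)}=\gamma_g^2,\qquad\frac{EY(\mathcal S)^2}{EN(\mathcal S)}=\eta^2+\xi_a^2,\qquad\frac{E\{Z(\mathcal S)N(\mathcal S)\}}{EN(\mathcal S)}=\theta+\zeta.$$

Applying (17) to blocks shows that $\check\gamma_g^2$ is asymptotically normal, with limiting variance $E\{Y(\mathcal S)+\Xi(\mathcal S)\}^2/EN(\mathcal S)$, where

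$$\Xi(\mathcal S)=Z(\mathcal S)^2-\sum_{j\in\mathcal S}Z_j^2-2\zeta Z(\mathcal S).$$

This function has mean zero over a block, and

$$\Xi(\mathcal S_0)=\Xi(\mathcal S_-')+\Xi(\mathcal S_+')+2Z(\mathcal S_-')Z(\mathcal S_+')+2Z_0\{Z(\mathcal S_-')+Z(\mathcal S_+')-\zeta\}.$$

Given marked tour $0$, the two side strings are independent. By (20), the conditional expectation of $\Xi(\mathcal S_0)$ is therefore constant. So (19) gives $E\{\Xi(\mathcal S)Y(\mathcal S)\}=0$. The limiting variance is thus $\eta^2+\xi_a^2+E\Xi(\mathcal S)^2/EN(\mathcal S)$. □

*Remark 4.* Theorem 3 concerns one-step minorizations of the two-component chain $\Phi$. It makes no claim about minorizations of the marginal chain $\{X_i\}$, or about optimality among all estimators of $\gamma_g^2$. All of our results also require exact draws from the slices.

### 4.2 An Example

Let $\pi$ be the standard normal density on $\mathbb R^d$ with $d\ge2$. Take $q$ constant, $l(x)=e^{-|x|^2/2}$ and $g(x)=x_1$. We show that

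$$\eta^2=4,\qquad\xi_a^2\ge3d/8\quad\text{for every }a.\tag{21}$$

Assumption (A) clearly holds. The volume of the slice at $\omega$ is proportional to $\{\log(1/\omega)\}^{d/2}$. So the criterion of Roberts and Rosenthal [1999], stated as Theorem 3 in HJPR, gives geometric ergodicity. By Remark 3, (M$_a$) holds for every $a$.

By symmetry $m=0$. Hence $\gamma_g^2=1$, $\theta=0$ and $\psi=x_1^2-1$.

Let $h(x)=|x|^2/d$. Under stationarity, $-V$ is gamma with shape $d/2$ and $-U$ is gamma with shape $d/2+1$. So the law of $v$ under the probability measure $h\,d\pi$ is the law of $U$. By (2),

$$E_\pi\{(x_1^2-1)I[v>u]\}=\Pr(U>u)-\Pr(V>u)=-p(u).$$

Applying (6) to $\psi$ gives $\eta^2=2+2\int p\,du=4$.

By Lemma 4, $\rho=2\sum_{i<j}g(X_i)g(X_j)$, where the sum is over pairs within the tour. Given all the levels, the $X_i$ are independent and uniform on spheres. Therefore

$$E\rho^2=4E\sum_{i<j}h(X_i)h(X_j)=2E\Big\{\sum_ih(X_i)\Big\}^2-2E\sum_ih(X_i)^2.$$

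We have $E_\pi h=1$ and $E_\pi h^2=1+2/d$. So (18) and Lemma 2 yield

$$\xi_a^2=2\int\Delta_h^2\,d\lambda+\frac2{p(a)}-2-\frac4d.$$

By the Cauchy–Schwarz inequality,

$$\int\Delta_h^2\,d\lambda\ge\int m_h^2\,p\,du\ge\Big(\int|m_h|\,p\,du\Big)^2=(E|U-a|)^2.$$

Stirling's inequality gives $\sup p\le(3d)^{-1/2}$. A variable whose density is bounded in this way satisfies $E|U-a|\ge\sqrt{3d}/4$. Hence

$$\xi_a^2\ge\frac{3d}8+2\sqrt{3d}-2-\frac4d\ge\frac{3d}8,$$

which proves (21).

By Theorem 3, RS with any one-step minorization of $\Phi$ needs, asymptotically, at least $1+3d/32$ times as many iterations as (5) to estimate $\gamma_g^2$ with the same precision.
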